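# A short proof of the bias formula for Hestenes density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Mynbaev and Martins-Filho showed that their reflection estimator of the $m$th derivative of a density on the half-axis has the bias of an ordinary kernel smoother applied to Hestenes' extension of the density. We give a shorter proof. Each observation contributes the $m$th derivative of a function with a zero of order $m$ at the boundary, so the formula follows from an integration by parts without boundary terms. We assume a bounded derivative of order $s\ge m$ for the density, an integrable and $m$ times differentiable kernel, and a finite mean for the estimator. The symmetry, decay and growth conditions of the original are dropped, and the version for kernels built from differences of order $2k$ becomes a special case. The argument also covers bounded intervals, for compactly supported kernels and small bandwidths. Under moment and integrability conditions on the kernel we recover the bias rates and variances. The rate $h^r$ under Besov smoothness $r$ is proved for $r<\min\{2k,s-m+1\}$. The original statement of that rate omits the bound $s-m+1$, and we show that it is false without it.

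**Keywords** Nonparametric density estimation · Boundary bias · Hestenes' extension · Derivative estimation

## 1 Introduction

On the real line, the bias of a kernel density estimator is well understood because its mean is a convolution. Call $K$ a kernel if it is integrable and $\int_{\mathbb R}K=1$, and put $K_h(u)=K(u/h)/h$ for a bandwidth $h>0$. Given an independent and identically distributed sample $X_1,\dots,X_n$ from a density $f$, the estimator $n^{-1}\sum_i K_h(x-X_i)$ has mean $\int K(t)f(x-ht)\,dt$. Smoothness of $f$ then translates directly into a bias rate.

When the domain has a boundary, extending $f$ by zero usually destroys its smoothness. Remedies include reflection of the data (Schuster 1985), boundary kernels (Jones 1993) and asymmetric kernels (Chen 2000). Mynbaev and Martins-Filho (2018), henceforth MM, combine several reflections with the weights of Hestenes (1941), and Martins-Filho et al. (2022) apply Hestenes' extension to jumps in regression. The main theorem of MM, their Theorem 1, says that if $f\in\mathcal C_b^s$ on $[0,\infty)$,[^1] $g$ is its Hestenes' extension and $m\le s$, then under conditions on $K$ and $f$ their estimator of $f^{(m)}$ satisfies

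$$E\hat f^{(m)}(x)-f^{(m)}(x)=\int_{\mathbb R}K(t)\left[g^{(m)}(x-ht)-g^{(m)}(x)\right]dt,\qquad x\ge0. \tag{1}$$

A second part gives a finite-difference form of (1) for the kernels $M_k$ of Mynbaev and Martins-Filho (2010).

The only proof of this theorem known to us is the original one. It assembles an integral over the whole line and integrates by parts, removing the terms at $\pm\infty$ by assumptions on the decay of the derivatives of $K$ and the growth of those of $f$. The calculation is then repeated for the dilations that make up $M_k$, with positive and negative dilations treated separately.

In this paper we work with a single function $L$ on the half-axis, for which $\hat f^{(m)}(x)=n^{-1}\sum_iL^{(m)}(X_i)$. Hestenes' equations force $L$ to vanish to order $m$ at zero, and the proof comes down to

$$E\hat f^{(m)}(x)=\int_0^\infty L^{(m)}f=(-1)^m\int_0^\infty Lf^{(m)}=\int_{\mathbb R}K_h(x-y)g^{(m)}(y)\,dy.$$

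This holds for every $m$ times differentiable kernel for which the mean is finite. Hence $M_k$ needs no calculation of its own, and Assumption 1 of MM can be dropped. On a bounded interval, with a compactly supported kernel and a small bandwidth, the corresponding $L$ vanishes to order $m$ at both ends and the same proof applies.

The ingredients are not new. The function $L$ is obtained from the adjoint of a reflection extension operator. Lu and Yao (2022, Lemma 15) record this adjoint and the rule for commuting such operators with derivatives. Using reflections to produce functions that vanish at the boundary is classical in the theory of Sobolev spaces (Lions and Magenes 1972, Chap. 1). Gasser et al. (1985) represent kernels for derivatives as derivatives of functions that vanish at the ends of their support. Our contribution is to apply these ideas to the estimator of MM.

Section 2 states the main theorem and its consequences for bias rates and variances, including a necessary correction to one of the rates in MM. Section 3 deals with bounded intervals and with smooth pieces of a density, and Sect. 4 concludes. The Appendix contains the proofs, none of which uses a result from MM.

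[^1]: As in MM, $\mathcal C_b^s$ is the class of $s$ times differentiable functions whose $s$th derivative is bounded. Derivatives at endpoints are one-sided, and for $s=0$ continuity is required.

## 2 Densities on the half-axis

Fix an integer $s\ge0$ and distinct positive numbers $w_1,\dots,w_{s+1}$, and put $k_0=w_0=-1$. Hestenes' weights $k_1,\dots,k_{s+1}$ are the unique solution of the Vandermonde system

$$\sum_{j=0}^{s+1}k_jw_j^{\nu}=0,\qquad \nu=0,\dots,s. \tag{2}$$

Equivalently, $\sum_{j\ge1}k_j(-w_j)^\nu=1$ for these $\nu$. For $f\in\mathcal C_b^s$ on $[0,\infty)$, let $g=f$ on $[0,\infty)$ and $g(y)=\sum_{j\ge1}k_jf(-w_jy)$ for $y<0$. Then

$$g^{(\nu)}(y)=\sum_{j=1}^{s+1}k_j(-w_j)^\nu f^{(\nu)}(-w_jy),\qquad y<0,\quad \nu=0,\dots,s. \tag{3}$$

By (2) the one-sided derivatives agree at zero, so $g\in\mathcal C_b^s$ on $\mathbb R$.

For $0\le m\le s$ and an $m$ times differentiable kernel $K$, the estimator of MM is

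$$\hat f^{(m)}(x)=\frac1n\sum_{i=1}^n\sum_{j=0}^{s+1}\frac{k_j}{w_j}K_h^{(m)}\!\left(x+\frac{X_i}{w_j}\right),\qquad x\ge0, \tag{4}$$

where $K_h^{(m)}(u)=h^{-m-1}K^{(m)}(u/h)$. The terms with $j=0$ form the ordinary kernel estimator.

For an integer $k\ge1$, put $c_l=(-1)^{l+1}\binom{2k}{k+l}\big/\binom{2k}{k}$, so that $c_0=-1$, and define

$$M_k(t)=\sum_{1\le|l|\le k}\frac{c_l}{|l|}K\!\left(\frac tl\right),\qquad \Delta_u^{2k}G(x)=\sum_{|l|\le k}(-1)^{l+k}\binom{2k}{k+l}G(x-lu).$$

We write $\hat f_k^{(m)}$ for (4) with $M_k$ in place of $K$.

**Theorem 1** *Let $f\in\mathcal C_b^s$ be a density on $[0,\infty)$, let $0\le m\le s$, and let $K$ be an $m$ times differentiable kernel. Fix $x\ge0$ and $h>0$.*

(1) *If $\hat f^{(m)}(x)$ has a finite mean, its bias is given by Eq. (1).*

(2) *If $\hat f_k^{(m)}(x)$ has a finite mean, then*

$$E\hat f_k^{(m)}(x)-f^{(m)}(x)=\frac{(-1)^{k+1}}{\binom{2k}{k}}\int_{\mathbb R}K(t)\,\Delta_{ht}^{2k}g^{(m)}(x)\,dt. \tag{5}$$

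*Remark 1* This contains Theorem 1 of MM. For $m\ge1$ they also assume that $K$ is even and that, for $\nu<m$, $tK^{(\nu)}(t)\to0$ and $f^{(\nu)}(t)=O(t)$ at infinity. Finiteness of the mean is implicit in their statement, and it is necessary because the right sides of (1) and (5) are finite. Since $f$ is bounded and integrable, it is automatic if $K^{(m)}\in L_p$ for some $1\le p\le\infty$. In particular, it always holds for $m=0$.

To state the rates, write $\nabla_t\varphi(y)=\varphi(y+t)-\varphi(y)$ and

$$\delta_\nu(t)=\sup_{y>0}\left|\nabla_t^\nu f^{(m)}(y)\right|,\qquad \|\delta\|_{r,q}=\left(\int_0^\infty\left[\frac{\delta(t)}{t^r}\right]^q\frac{dt}t\right)^{1/q},$$

with a supremum when $q=\infty$. The condition $f^{(m)}\in B^r_{\infty,q}(0,\infty)$ means that $f^{(m)}$ is bounded and $\|\delta_N\|_{r,q}<\infty$ for some integer $N>r$.

**Theorem 2** *Let $f$, $m$ and $K$ be as in Theorem 1, and suppose the estimators below have finite means. The following bounds hold uniformly in $x\ge0$.*

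(1) *If $\int|t^{s-m}K(t)|\,dt<\infty$ and $\int t^\nu K(t)\,dt=0$ for $1\le\nu<s-m$, then*
$$E\hat f^{(m)}(x)-f^{(m)}(x)=O(h^{s-m}).$$

(2) *Let $0<r<\min\{2k,s-m+1\}$, $1\le q\le\infty$ and $1/q+1/q'=1$. If $f^{(m)}\in B^r_{\infty,q}(0,\infty)$ and $|t|^{r+1/q}K(t)\in L_{q'}(\mathbb R)$, then*
$$E\hat f_k^{(m)}(x)-f^{(m)}(x)=O(h^r).$$

*Remark 2* Part (2) is narrower than Theorem 2(2) of MM as printed. There $r<2k$ is built into the Besov norm, but $r<s-m+1$ is not required. Without that bound the statement is false. Take $s=m=0$, $k=w_1=1$ and $f(x)=e^{-x}$, which lies in $B^r_{\infty,q}(0,\infty)$ for all $0<r<2$ and all $q$. Then $g(y)=e^{-|y|}$, and for even $K$ the bias at zero is

$$\int_{\mathbb R}K(t)\left(e^{-h|t|}-1\right)dt.$$

For the Gaussian kernel this is asymptotic to $-h\sqrt{2/\pi}$, although the other hypotheses hold with $r=3/2$. For the Cauchy kernel they hold with $r=q=1$, yet by Fatou's lemma the bias is not $O(h)$. So even $r=s-m+1$ cannot be allowed in general. The case $0<r<1$, which MM single out in their discussion, is always covered.

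For the variances, put $F=K^{(m)}$ and

$$\Gamma=\int_{\mathbb R}F^2(u)\,du,\qquad \Gamma_l=\int_0^\infty\left[\sum_{j=0}^{s+1}\frac{k_j}{w_j}F\!\left(\frac u{w_j}\right)\right]^2du.$$

Let $\Gamma_r$ be the last integral taken over $(-\infty,0)$.

**Theorem 3** *Let $f$, $m$ and $K$ be as in Theorem 1, and suppose $K^{(m)}\in L_2$. For fixed $x\ge0$, as $h\to0$,*

$$V\left(\hat f^{(m)}(x)\right)=\frac{f(x)\Gamma(x)+o(1)}{nh^{2m+1}}, \tag{6}$$

*where $\Gamma(x)=\Gamma$ for $x>0$ and $\Gamma(0)=\Gamma_l$. The same holds for $\hat f_k^{(m)}$ with $F=M_k^{(m)}$.*

## 3 Bounded intervals and smooth pieces of densities

Let $D=[c,d]$, and let $f$ be the restriction to $D$ of the density of $X_1$, which may have mass outside $D$. Put $a=(d-c)/\max_{j\ge1}w_j$. Beyond each endpoint $e\in\{c,d\}$, extend $f$ by

$$g(y)=\sum_{j=1}^{s+1}k_jf\big(e-w_j(y-e)\big),\qquad |y-e|<a.$$

For $x\in D$ the estimator is

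$$\hat f^{(m)}(x)=\frac1n\sum_{X_i\in D}\left[K_h^{(m)}(x-X_i)+\sum_{e\in\{c,d\}}\sum_{j=1}^{s+1}\frac{k_j}{w_j}K_h^{(m)}\!\left(x-e+\frac{X_i-e}{w_j}\right)\right]. \tag{7}$$

MM keep only the reflected terms with $|X_i-e|<aw_j$. Since $x-e$ and $X_i-e$ have the same sign, the others are zero when $\operatorname{supp}K_h\subset(-a,a)$, so the two definitions then agree. As before, $\hat f_k^{(m)}$ uses $M_k$ in place of $K$.

**Theorem 4** *Let $f\in\mathcal C_b^s$ on $D$, let $0\le m\le s$, let $K$ be an $m$ times differentiable kernel with compact support, and fix $x\in D$.*

(1) *Suppose the estimator in question has a finite mean. If $\operatorname{supp}K_h\subset(-a,a)$, Eq. (1) holds for $\hat f^{(m)}(x)$. If $\operatorname{supp}K_{kh}\subset(-a,a)$, Eq. (5) holds for $\hat f_k^{(m)}(x)$. The integrals are taken over $\operatorname{supp}K$.*

(2) *If $K^{(m)}\in L_2$, Eq. (6) holds with $\Gamma(c)=\Gamma_l$, $\Gamma(d)=\Gamma_r$ and $\Gamma(x)=\Gamma$ for $c<x<d$. The same holds for $\hat f_k^{(m)}$ with $F=M_k^{(m)}$.*

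*Remark 3* Theorem 4 corresponds to Theorems 4, 5 and 7 of MM. The factor $k$ in the second support condition keeps the arguments of $g$ in (5) inside its domain. The setting of their Theorem 6 needs no new argument. Theorems 1–3 remain true when $f$ is the restriction to $[0,\infty)$ of a density on $\mathbb R$ and the sum in (4) runs over $X_i\ge0$, because the proofs use $\int f\le1$ but never equality.

## 4 Summary and conclusions

Hestenes' equations are normally used to match the derivatives of an extension at the boundary. Applied to the kernel instead, they say that each summand of the estimator is the $m$th derivative of a function with a zero of order $m$ there. For a density in $\mathcal C_b^s$ and an $m$ times differentiable kernel, this gives both bias formulas on the half-axis whenever the mean is finite. It also gives them on an interval under a support condition. The Besov rate holds for $r<\min\{2k,s-m+1\}$, and the bound $s-m+1$ cannot be removed. We have not considered the estimators with zero boundary conditions in Sect. 5 of MM.

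## Appendix: Proofs

Integration by parts is used in the form that follows from Rudin (1987, Theorem 7.21): a function that is differentiable at every point of a compact interval, with integrable derivative, is the indefinite integral of that derivative. The letter $C$ denotes constants that do not depend on $x$, $t$ or $h$.

***Proof of Theorem 1*** First, $f,\dots,f^{(s)}$ are all bounded. Indeed, for $s\ge1$ the Taylor polynomial of $f$ at $y$ of degree $s-1$ has $L_1[y,y+1]$ norm at most $1+\sup|f^{(s)}|$. All norms on polynomials of degree less than $s$ are equivalent, so its coefficients are bounded uniformly in $y$.

(1) Define the integrable function

$$L(t)=\sum_{j=0}^{s+1}k_jw_j^{m-1}K_h\!\left(x+\frac t{w_j}\right).$$

By (4), $\hat f^{(m)}(x)=n^{-1}\sum_iL^{(m)}(X_i)$. The summands are independent, so a finite mean makes $L^{(m)}f$ integrable. By (2),

$$L^{(\nu)}(0)=K_h^{(\nu)}(x)\sum_{j=0}^{s+1}k_jw_j^{m-1-\nu}=0,\qquad 0\le\nu<m. \tag{8}$$

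Take a smooth $\chi$ with $0\le\chi\le1$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and put $f_R(t)=f(t)\chi(t/R)$. By (8), integration by parts leaves no boundary terms:

$$\int_0^\infty L^{(m)}f_R=(-1)^m\int_0^\infty Lf_R^{(m)}.$$

The functions $f_R^{(m)}$, $R\ge1$, are uniformly bounded and equal $f^{(m)}$ on $[0,R]$. Letting $R\to\infty$, dominated convergence gives

$$E\hat f^{(m)}(x)=(-1)^m\int_0^\infty Lf^{(m)}.$$

In the $j$th term of the last integral substitute $t=-w_jy$. The term $j=0$ becomes $\int_0^\infty K_h(x-y)f^{(m)}(y)\,dy$, and by (3) the others add up to $\int_{-\infty}^0K_h(x-y)g^{(m)}(y)\,dy$. Hence

$$E\hat f^{(m)}(x)=\int_{\mathbb R}K(t)\,g^{(m)}(x-ht)\,dt, \tag{9}$$

which is (1) because $\int K=1$.

(2) The proof of (9) used only that $K$ is integrable and $m$ times differentiable, so (9) applies to $M_k$:

$$E\hat f_k^{(m)}(x)=\int_{\mathbb R}M_k(t)\,g^{(m)}(x-ht)\,dt=\int_{\mathbb R}K(t)\sum_{1\le|l|\le k}c_l\,g^{(m)}(x-lht)\,dt.$$

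Since $c_0=-1$, subtracting $f^{(m)}(x)$ supplies the term $l=0$. This is (5). □

***Proof of Theorem 2*** (1) For $m=s$, the right side of Eq. (1) is bounded because $g^{(s)}$ is. For $m<s$, expand $g^{(m)}(x-ht)$ about $x$. The terms of degrees $1,\dots,s-m-1$ integrate to zero against $K$, and the remainder is at most $\sup|g^{(s)}|\,|ht|^{s-m}$.

(2) MM appeal here to the boundedness of the extension on Besov spaces. We prove the required estimate directly, using two standard devices: Marchaud's reduction of the order of a difference, and Steklov means (see DeVore and Lorentz 1993).

Put $\varphi=f^{(m)}$ and $p=\lfloor r\rfloor+1$, so that $r<p\le\min\{2k,s-m+1\}$. If $m=0$, then $\varphi$ is continuous. If $m\ge1$, then $\delta_\nu(t)$ is the Lipschitz constant of $\nabla_t^\nu f^{(m-1)}$. In both cases $\delta_\nu$ is lower semicontinuous, and it is unchanged if $y=0$ is allowed in the supremum. We will use the scaling rule $\|\delta(b\,\cdot)\|_{r,q}=b^r\|\delta\|_{r,q}$ for $b>0$.

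*Lowering the order.* Let $S$ be the shift by $t>0$. Then $\nabla_{2t}^\nu-2^\nu\nabla_t^\nu=[(S+1)^\nu-2^\nu]\nabla_t^\nu$, and the polynomial in brackets is divisible by $S-1=\nabla_t$. Therefore

$$\delta_\nu(t)\le2^{-\nu}\delta_\nu(2t)+C\delta_{\nu+1}(t).$$

Since $\delta_\nu$ is bounded, iteration gives $\delta_\nu(t)\le C\sum_{i\ge0}2^{-i\nu}\delta_{\nu+1}(2^it)$. By scaling, $\|\delta_\nu\|_{r,q}\le C\|\delta_{\nu+1}\|_{r,q}$ whenever $\nu>r$. Descending from $N$ to $p$, we obtain $\|\delta_p\|_{r,q}<\infty$.

*Smoothing.* Let $U$ be a sum of $p$ independent variables uniform on $(0,1)$, and put

$$\varphi_t(y)=\varphi(y)-(-1)^pE\,\nabla_{tU}^p\varphi(y)=\sum_{i=1}^p(-1)^{i+1}\binom pi E\,\varphi(y+itU).$$

Then $|\varphi-\varphi_t|\le E\,\delta_p(tU)$. The function $E\,\varphi(\cdot+bU)$ is a $p$-fold moving average of $\varphi$. It is of class $C^{p-1}$, and its derivative of order $p-1$ is Lipschitz, with derivative $b^{-p}\nabla_b^p\varphi$ almost everywhere. So $\varphi_t^{(p-1)}$ has Lipschitz constant at most $Ct^{-p}\sum_{i=1}^p\delta_p(it)$.

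For $\psi$ on $[0,\infty)$, let $T\psi$ be its extension by $\sum_{j\ge1}k_j(-w_j)^m\psi(-w_jy)$ for $y<0$. By (3), $g^{(m)}=T\varphi$. Because $m+p-1\le s$, system (2) shows that $T\varphi_t$ is of class $C^{p-1}$ on $\mathbb R$. Its derivative of order $p-1$ therefore obeys the same Lipschitz bound, with a larger $C$. Writing $g^{(m)}=T(\varphi-\varphi_t)+T\varphi_t$ and using $2k\ge p$, we get

$$\sup_x\left|\Delta_{\pm t}^{2k}g^{(m)}(x)\right|\le C\eta(t),\qquad \eta(t)=E\,\delta_p(tU)+\sum_{i=1}^p\delta_p(it).$$

Minkowski's inequality and scaling give $\|\eta\|_{r,q}\le C\|\delta_p\|_{r,q}<\infty$. By (5) and Hölder's inequality, the absolute bias is at most

$$C\int_{\mathbb R}|K(t)|\,\eta(h|t|)\,dt\le C\left\||t|^{r+1/q}K\right\|_{L_{q'}}\|\eta\|_{r,q}\,h^r.\qquad\square$$

***Proof of Theorem 3*** The variance is $n^{-1}[E\xi^2-(E\xi)^2]$ with $\xi=L^{(m)}(X_1)$. By (9), $E\xi=O(1)$. Also,

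$$h^{2m+1}E\xi^2=\frac1h\int_0^\infty\left[\sum_{j=0}^{s+1}\frac{k_j}{w_j}F\!\left(\frac{x+t/w_j}h\right)\right]^2f(t)\,dt.$$

If $x=0$, substitute $t=hu$. As $f$ is bounded and continuous, dominated convergence gives the limit $f(0)\Gamma_l$.

If $x>0$, each term with $j\ge1$ has squared norm at most $C\int_{x/h}^\infty F^2\to0$ in $L_2(h^{-1}f(t)\,dt)$. By the triangle inequality these terms do not affect the limit. The term $j=0$ gives $\int_{-x/h}^\infty F^2(-u)f(x+hu)\,du\to f(x)\Gamma$. The same argument applies to $M_k$. □

***Proof of Theorem 4*** (1) The bracket in (7) is $L^{(m)}(X_i)$, where now

$$L(t)=(-1)^mK_h(x-t)+\sum_{e\in\{c,d\}}\sum_{j=1}^{s+1}k_jw_j^{m-1}K_h\!\left(x-e+\frac{t-e}{w_j}\right).$$

At either endpoint, the terms belonging to the other endpoint have arguments of modulus at least $a$, so they vanish in a neighborhood of it. The remaining terms have a zero of order $m$ there, exactly as in (8). Hence

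$$E\hat f^{(m)}(x)=\int_DL^{(m)}f=(-1)^m\int_DLf^{(m)}.$$

In the term $(e,j)$ substitute $t=e-w_j(y-e)$. Then $y$ runs over an interval of length $(d-c)/w_j\ge a$ beyond $e$, on which $K_h(x-y)=0$ once $|y-e|\ge a$. Summing the terms gives (9), and hence Eq. (1). If $\operatorname{supp}K_{kh}\subset(-a,a)$, then $M_k(\cdot/h)$ is supported in $(-a,a)$, and Eq. (5) follows as in Theorem 1.

(2) Put $\xi=I_{\{X_1\in D\}}L^{(m)}(X_1)$. By part (1), $E\xi=O(1)$. For small $h$, the terms of $L$ belonging to an endpoint $e\ne x$ vanish on $D$. Substitute $t=x+hu$ in

$$h^{2m+1}E\xi^2=h^{2m+1}\int_D\left[L^{(m)}(t)\right]^2f(t)\,dt.$$

Dominated convergence gives the limit $f(x)\Gamma$ at interior points, $f(c)\Gamma_l$ at $c$ and $f(d)\Gamma_r$ at $d$. The same argument applies to $M_k$. □

## References

Chen, S. X. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics*, *52*, 471–480.

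DeVore, R. A., Lorentz, G. G. (1993). *Constructive approximation*. Berlin: Springer.

Gasser, T., Müller, H.-G., Mammitzsch, V. (1985). Kernels for nonparametric curve estimation. *Journal of the Royal Statistical Society: Series B*, *47*, 238–252.

Hestenes, M. R. (1941). Extension of the range of a differentiable function. *Duke Mathematical Journal*, *8*, 183–192.

Jones, M. C. (1993). Simple boundary correction for kernel density estimation. *Statistics and Computing*, *3*, 135–146.

Lions, J.-L., Magenes, E. (1972). *Non-homogeneous boundary value problems and applications*, Vol. I. Berlin: Springer.

Lu, H., Yao, L. (2022). On Seeley-type universal extension operators for the upper half space. arXiv:2211.15567.

Martins-Filho, C., Xie, S., Yao, F. (2022). A new estimator of a jump discontinuity in regression. Manuscript, University of Colorado.

Mynbaev, K., Martins-Filho, C. (2010). Bias reduction in kernel density estimation via Lipschitz condition. *Journal of Nonparametric Statistics*, *22*, 219–235.

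Mynbaev, K., Martins-Filho, C. (2018). Unified estimation of densities on bounded and unbounded domains. *Annals of the Institute of Statistical Mathematics*. https://doi.org/10.1007/s10463-018-0663-z.

Rudin, W. (1987). *Real and complex analysis* (3rd ed.). New York: McGraw-Hill.

Schuster, E. F. (1985). Incorporating support constraints into nonparametric estimators of densities. *Communications in Statistics - Theory and Methods*, *14*, 1123–1136.
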